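# A Short Convergence Proof for a Safeguarded Hestenes-Stiefel-Type Algorithm for Interval-Valued Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pandey, Upadhyay, Poddar and Stancu-Minasian proposed a Hestenes-Stiefel-type algorithm for interval-valued multiobjective optimization problems with continuously gH-differentiable objectives. Their main theorem states that, if the initial level set is bounded, then all accumulation points of the iterates are critical. We give a short, self-contained proof of this theorem. One inequality shows that the safeguards of the algorithm force its conjugate parameter to be zero at every iteration. Convergence then follows because a step that satisfies the Armijo-like test strictly remains acceptable under small perturbations. The bounded level set is needed only to guarantee that accumulation points exist.

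**Keywords:** Hestenes-Stiefel method; steepest descent; Armijo rule; generalized Hukuhara derivative; interval-valued multiobjective optimization

**MSC:** 90C29; 90C30; 65G40; 65K05

## 1. Introduction

In a multiobjective optimization problem (MOP, in short), several criteria compete, and there is usually no point that minimizes all of them (see [1]). Descent methods therefore look for critical points, at which no direction improves every criterion to first order. The basic method of this kind is the steepest descent method of Fliege and Svaiter [2].

When the data are known only within bounds, the criteria can be modeled by intervals (see [3]). This leads to interval-valued multiobjective optimization problems (IVMOPs, in short), whose calculus rests on the generalized Hukuhara (gH, in short) difference [4,5]. For such problems, Upadhyay et al. [6] studied a Newton method, and Mondal and Ghosh [7] developed a steepest descent method. More recently, Mondal et al. [8] proposed another Newton method, and Jayswal and Sunidhi [9] proposed a proximal gradient method.

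Conjugate gradient methods go back to Hestenes and Stiefel (HS, in short) [10] and were extended to vector optimization by Lucambio Pérez and Prudente [11]. Pandey et al. [12] formulated an HS-type algorithm for IVMOPs with a safeguarded conjugate parameter and an Armijo-like line search. Their main result [12, Theorem 3] asserts that its accumulation points are critical when the objectives are continuously gH-differentiable and the initial level set is bounded. Conjugate gradient methods for IVMOPs were also analyzed in [13,14]. These use other parameters and Wolfe line searches, and the HS result of [14] assumes Lipschitz gH-gradients, so they do not cover this theorem.

The only earlier argument for the theorem that we know is the one in [12]. It uses a structure theorem for gH-derivatives, a sign estimate for the conjugate term, a descent theorem for the combined direction, and separate treatments of vanishing and nonvanishing step lengths. In this article, we prove the theorem without any of these. The simplification has two sources.

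Firstly, the conjugate parameter of [12] is identically zero (Lemma 3). The algorithm is therefore a steepest descent method, and there is no conjugate term to estimate. We have not found this observation in the literature.

Secondly, a single trial step is accepted at all points and directions near a given point and direction of first-order descent (Lemma 4). This lemma shows that the line search terminates, and it also gives convergence without a case distinction. The idea here is classical. Fixing a trial step before passing to the limit is the device of Fliege and Svaiter [2] for vanishing step lengths (see also [15]), and deducing criticality from a locally uniform decrease is the principle of Polak's algorithm models [16].

Section 2 contains the definitions. Section 3 recalls the algorithm and proves the theorem from these definitions alone. Section 4 illustrates the two main lemmas, and Section 5 discusses the scope of the result.

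## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $\mathscr I_m:=\{1,\dots,m\}$. Let $\mathfrak C(\mathbb R)$ be the set of compact intervals $X=[\underline X,\overline X]$. Limits and continuity in $\mathfrak C(\mathbb R)$ are understood endpoint by endpoint. For $\xi\ge0$, we put

$$\xi\odot X:=[\xi\underline X,\xi\overline X],\qquad \|X\|_I:=\max\{|\underline X|,|\overline X|\}.$$

The relation $X\le_{LU}Y$ means that $\underline X\le\underline Y$ and $\overline X\le\overline Y$. If both inequalities are strict, we write $X<_{LU}Y$.

We take the next two definitions from [4] and [5], respectively.

**Definition 1.** *The gH-difference of $X,Y\in\mathfrak C(\mathbb R)$ is*

$$X\ominus_{gH}Y:=\big[\min\{\underline X-\underline Y,\ \overline X-\overline Y\},\ \max\{\underline X-\underline Y,\ \overline X-\overline Y\}\big].$$

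**Definition 2.** *Let $G=[c-r,\,c+r]:\mathbb R^n\to\mathfrak C(\mathbb R)$ have midpoint $c$ and radius $r$. Its gH-directional derivative, when it exists, is*

$$D_{gH}G(u,v)=\big[\underline D_{gH}G(u,v),\ \overline D_{gH}G(u,v)\big]:=\lim_{t\to0^+}\frac1t\odot\big(G(u+tv)\ominus_{gH}G(u)\big).$$

*The function $G$ is gH-differentiable at $u$ if there are $a,b\in\mathbb R^n$ such that, as $z\to0$,*

$$c(u+z)-c(u)=\langle a,z\rangle+o(\|z\|),\qquad |r(u+z)-r(u)|=\big|\langle b,z\rangle+o(\|z\|)\big|.$$

We call $G$ *continuously gH-differentiable* if it is gH-differentiable everywhere and $u\mapsto D_{gH}G(u,v)$ is continuous for each fixed $v$. This is the sense in which the hypothesis is used in [12] (see (32) and (33) there). The endpoint functions of $G$ need not be differentiable.

The first lemma contains all the interval calculus that we need.

**Lemma 1.** *Let $G$ be continuously gH-differentiable. Then $G$ is continuous, $D_{gH}G$ is jointly continuous in $(u,v)$, and $\overline D_{gH}G(u,\cdot)$ is convex and positively homogeneous.*

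**Proof.** The interval $G(u+z)\ominus_{gH}G(u)$ has midpoint $c(u+z)-c(u)$ and radius $|r(u+z)-r(u)|$. Definition 2 therefore shows that $G$ is continuous and that

$$D_{gH}G(u,v)=\big[\langle a,v\rangle-|\langle b,v\rangle|,\ \langle a,v\rangle+|\langle b,v\rangle|\big].$$

The upper endpoint is convex and positively homogeneous in $v$. Both endpoints are Lipschitz in $v$ with the constant

$$L(u):=\sum_{i=1}^n(|a_i|+|b_i|)=\sum_{i=1}^n\|D_{gH}G(u,e_i)\|_I,$$

which is continuous in $u$. Hence, as $(u',v')\to(u,v)$, either endpoint $E$ satisfies

$$|E(u',v')-E(u,v)|\le L(u')\|v'-v\|+|E(u',v)-E(u,v)|\to0.\qquad\square$$

## 3. Convergence of the HS-Type Conjugate Direction Method for IVMOP

We study the problem

$$\text{(IVMOP)}\qquad\text{Minimize}\quad H(u):=(H_1(u),\dots,H_m(u)),\qquad u\in\mathbb R^n.$$

As in [12], each $H_k=[\underline H_k,\overline H_k]:\mathbb R^n\to\mathfrak C(\mathbb R)$ is assumed throughout to be continuously gH-differentiable.

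**Definition 3.** *A point $u$ is critical for $H$ if no $v\in\mathbb R^n$ satisfies $D_{gH}H_k(u,v)<_{LU}[0,0]$ for all $k\in\mathscr I_m$.*

Set

$$\Phi(u,v):=\max_{k\in\mathscr I_m}\overline D_{gH}H_k(u,v).$$

Then $u$ is critical exactly when $\Phi(u,v)\ge0$ for all $v$. By Lemma 1, $\Phi$ is continuous, and it is convex and positively homogeneous in $v$.

The direction subproblem of [12] minimizes $\alpha$ over the pairs $(\alpha,v)$ for which both endpoints of every $D_{gH}H_k(u,v)$ are at most $\alpha-\frac12\|v\|^2$. Its solution is thus

$$\alpha(u):=\min_{v\in\mathbb R^n}\Big\{\Phi(u,v)+\tfrac12\|v\|^2\Big\},\qquad d(u):=\operatorname*{arg\,min}_{v\in\mathbb R^n}\Big\{\Phi(u,v)+\tfrac12\|v\|^2\Big\}.\tag{1}$$

The minimizer exists and is unique by strong convexity. The following identity is familiar for MOPs (see, for instance, [17]).

**Lemma 2.** *For every $u\in\mathbb R^n$,*

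$$\Phi(u,d(u))=-\|d(u)\|^2=2\alpha(u).\tag{2}$$

*Moreover, $d$ is bounded on bounded sets.*

**Proof.** Write $d=d(u)$. By (1) and homogeneity, the function $t\mapsto t\,\Phi(u,d)+\frac12t^2\|d\|^2$ attains its minimum over $t>0$ at $t=1$, with value $\alpha(u)$. Its derivative vanishes there, which gives (2). If $d\ne0$, then (2) yields $\|d\|=-\Phi(u,d/\|d\|)$, and the continuous function $\Phi$ is bounded on bounded sets. $\square$

We next recall the search directions of [12, (8)–(10)]. Given points $u^{(0)},u^{(1)},\dots$, put $d^{(s)}:=d(u^{(s)})$ and

$$w^{(0)}:=d^{(0)},\qquad w^{(s)}:=d^{(s)}+\beta_sw^{(s-1)}\quad(s\ge1).\tag{3}$$

The conjugate parameter is formed from

$$N_s:=\Phi(u^{(s-1)},d^{(s-1)})-\Phi(u^{(s)},d^{(s)}),\qquad M_s:=\Phi(u^{(s)},w^{(s-1)})-\Phi(u^{(s-1)},w^{(s-1)}),$$

with two safeguards:

$$\beta_s:=\begin{cases}0,&\text{if }N_s/M_s\text{ is negative or undefined},\\ 0,&\text{if }N_s>0,\\ N_s/M_s,&\text{otherwise.}\end{cases}\tag{4}$$

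In [12], the first safeguard is written in terms of a quotient $\beta_s^{HS}$. We evaluate that quotient along the direction $w^{(s-1)}$ actually used. This is the reading on which the assertion $\beta_s\ge0$ in the proof of [12, Lemma 7] rests.

The next lemma is the main observation of this article.

**Lemma 3.** *For any points $u^{(0)},u^{(1)},\dots$, we have $\beta_s=0$ for all $s\ge1$, and hence $w^{(s)}=d^{(s)}$ for all $s\ge0$.*

**Proof.** By (4), $\beta_s\ne0$ requires both $N_s<0$ and $M_s<0$. Assume inductively that $w^{(s-1)}=d^{(s-1)}$, which holds for $s=1$. Taking $v=d^{(s-1)}$ in the subproblem (1) at $u^{(s)}$, we obtain

$$\alpha(u^{(s)})\le\Phi(u^{(s)},d^{(s-1)})+\tfrac12\|d^{(s-1)}\|^2=\alpha(u^{(s-1)})+M_s.$$

By (2), it follows that

$$N_s=2\alpha(u^{(s-1)})-2\alpha(u^{(s)})\ge-2M_s.$$

So $N_s$ and $M_s$ cannot both be negative. Therefore $\beta_s=0$ and $w^{(s)}=d^{(s)}$. $\square$

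**Remark 1.** *The numerator of the HS parameter in [11,14] contains $\Phi(u^{(s-1)},d^{(s)})$ where $N_s$ contains $\Phi(u^{(s-1)},d^{(s-1)})$. Lemma 3 concerns only the parameter (4) and makes no claim about those methods.*

We turn to the line search. Fix $\gamma\in(0,1)$, and let $\mathcal S:=\{1,\frac12,\frac14,\dots\}$. The Armijo-like rule of [12] accepts a step $t$ at the point $u$ in the direction $v$ if

$$H_k(u+tv)\ominus_{gH}H_k(u)\ \le_{LU}\ (\gamma t)\odot D_{gH}H_k(u,v)\qquad\text{for all }k\in\mathscr I_m.\tag{5}$$

**Lemma 4.** *If $\Phi(\bar u,\bar v)<0$, then there is $\tau\in\mathcal S$ such that (5) holds with $t=\tau$ for all $(u,v)$ in a neighborhood of $(\bar u,\bar v)$.*

**Proof.** For each $k$, both endpoints of $D_{gH}H_k(\bar u,\bar v)$ are negative, so

$$D_{gH}H_k(\bar u,\bar v)<_{LU}\gamma\odot D_{gH}H_k(\bar u,\bar v).$$

By the definition of the directional derivative, all $2m$ endpoint inequalities in (5) hold strictly at $(\bar u,\bar v)$ for a sufficiently small $t=\tau\in\mathcal S$. With $\tau$ fixed, both sides are continuous in $(u,v)$ by Lemma 1, so the inequalities persist in a neighborhood. $\square$

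We can now state the algorithm.

**Algorithm 1** (Pandey et al. [12]).

1. Choose $u^{(0)}\in\mathbb R^n$, $\gamma\in(0,1)$ and $\epsilon\ge0$. Put $s:=0$.
2. Compute $\alpha(u^{(s)})$ and $d^{(s)}$ from (1).
3. Stop if $\alpha(u^{(s)})=0$ or $|\alpha(u^{(s)})|<\epsilon$.
4. Form $w^{(s)}$ by (3) and (4).
5. Let $\eta^{(s)}$ be the largest $t\in\mathcal S$ that satisfies (5) at $(u^{(s)},w^{(s)})$. Put $u^{(s+1)}:=u^{(s)}+\eta^{(s)}w^{(s)}$.
6. Increase $s$ by one and return to Step 2.

For $\epsilon>0$, Step 3 is the stopping test of [12]. We also allow $\epsilon=0$, so as to cover every infinite run with $\alpha(u^{(s)})\neq0$ for all $s$, which is the setting of the convergence analysis there.

The following theorem contains [12, Theorem 3].

**Theorem 1.** *Let $H_1,\dots,H_m$ be continuously gH-differentiable. Then Algorithm 1 is well defined. If it generates an infinite sequence $(u^{(s)})$, then every accumulation point of this sequence is critical for $H$. The sequence lies in the level set*

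$$\mathcal T:=\{u\in\mathbb R^n: H_k(u)\le_{LU}H_k(u^{(0)})\text{ for all }k\in\mathscr I_m\},$$

*so it has an accumulation point whenever $\mathcal T$ is bounded.*

**Proof.** By Lemma 3, $w^{(s)}=d^{(s)}$. If the algorithm does not stop at $u^{(s)}$, then $\Phi(u^{(s)},d^{(s)})<0$ by (2), so $\eta^{(s)}$ exists by Lemma 4.

Let $f$ be any of the endpoint functions $\underline H_k,\overline H_k$. An increment of $f$ is at most the upper endpoint of the corresponding gH-difference. Thus (5) and (2) give

$$f(u^{(s+1)})-f(u^{(s)})\le\gamma\eta^{(s)}\Phi(u^{(s)},d^{(s)})=-\gamma\eta^{(s)}\|d^{(s)}\|^2.\tag{6}$$

In particular, the iterates stay in $\mathcal T$.

Let $\bar u$ be an accumulation point. The sequence $f(u^{(s)})$ decreases and has a subsequence tending to $f(\bar u)$, so it converges. By (6),

$$\eta^{(s)}\|d^{(s)}\|^2\to0.\tag{7}$$

Since $d$ is bounded on bounded sets, there is a subsequence along which $(u^{(s)},d^{(s)})\to(\bar u,\bar d)$ for some $\bar d$.

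Suppose that $\bar u$ is not critical. Choose $v$ with $\Phi(\bar u,v)<0$, and scale it down so that $\Phi(\bar u,v)+\frac12\|v\|^2<0$. By (1),

$$\Phi(u^{(s)},d^{(s)})\le\alpha(u^{(s)})\le\Phi(u^{(s)},v)+\tfrac12\|v\|^2.$$

Passing to the limit along the subsequence gives $\Phi(\bar u,\bar d)<0$, and in particular $\bar d\ne0$. By Lemma 4, one fixed $\tau\in\mathcal S$ satisfies (5) at $(u^{(s)},d^{(s)})$ for all large $s$ in the subsequence. Step 5 selects the largest acceptable step, so for these $s$,

$$\eta^{(s)}\|d^{(s)}\|^2\ge\tau\|d^{(s)}\|^2\to\tau\|\bar d\|^2>0.$$

This contradicts (7). $\square$

The theorem also justifies the stopping test.

**Corollary 1.** *Let $H_1,\dots,H_m$ be continuously gH-differentiable, and let $\mathcal T$ be bounded. Then $\alpha(u^{(s)})\to0$ along every infinite run of Algorithm 1. Consequently, if $\epsilon>0$, the algorithm stops after finitely many iterations.*

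**Proof.** The pairs $(u^{(s)},d^{(s)})$ are bounded by Theorem 1 and Lemma 2. If $(\bar u,\bar d)$ is an accumulation point of these pairs, then $\bar u$ is critical, and (2) gives $\|\bar d\|^2=-\Phi(\bar u,\bar d)\le0$ in the limit. Hence $d^{(s)}\to0$ and $\alpha(u^{(s)})=-\frac12\|d^{(s)}\|^2\to0$. $\square$

**Remark 2.** *The proof also avoids two difficulties in [12]. Lemma 6 there states that $\Phi(u,d(u))=\alpha(u)$. This omits the quadratic term of the subproblem, and the correct identity is (2). Further, in (38) there, the trial step $2^{-p}$ is sent to zero while the iteration index must exceed a threshold depending on $p$. This requires a uniformity that is not established. In the proof of Theorem 1, the trial step stays fixed.*

## 4. Numerical Illustrations

The following examples can be checked by hand and are not used in the proof. The first compares Lemma 3 with the computations reported in [12].

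**Example 1.** By Lemmas 2 and 3, every run of Algorithm 1 satisfies $|\alpha(u^{(s)})|=\frac12\|w^{(s)}\|^2$. Table 1 confirms this, up to rounding, for the three steps taken in [12, Table 2].

**Table 1.** Values reported in [12] and the values predicted by Lemmas 2 and 3.

| $s$ | Reported $w^{(s)}$ | Reported $\lvert\alpha(u^{(s)})\rvert$ | $\frac12\lVert w^{(s)}\rVert^2$ |
|---|---|---|---|
| 0 | $(10,-22)$ | 292 | 292 |
| 1 | $(7.5,-16.5)$ | 164.25 | 164.25 |
| 2 | $(3.75,-8.25)$ | 41.062 | 41.0625 |

For continuously differentiable MOPs, the mean value theorem shows that all sufficiently small steepest descent steps are accepted, uniformly near a noncritical point. The second example shows that this fails for the rule (5), which is why Lemma 4 is stated for a single step.

**Example 2.** Let $n=m=1$, $\gamma=\frac34$ and

$$H(u):=\big[-2u-|u|,\ -2u+|u|\big].$$

Definition 2 holds at every point with $a=-2$ and $b=1$. Hence $H$ is continuously gH-differentiable, although neither endpoint is differentiable at $0$. For every $u$, we have $d(u)=1$ and $D_{gH}H(u,1)=[-3,-1]$.

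For any $t>0$, the test (5) at $(u,v)=(-t/2,1)$ reads

$$[-2t,-2t]\le_{LU}\big[-\tfrac94t,\ -\tfrac34t\big],$$

which is false. So arbitrarily small steps are rejected at points arbitrarily close to the noncritical point $0$. In contrast, the step $\tau=1$ is accepted in the direction $v=1$ at every $u\ge-\frac38$.

## 5. Conclusions and Future Research Directions

For continuously gH-differentiable IVMOPs, we have shown that the algorithm of Pandey et al. [12] generates exactly the steepest descent iterates for the line search (5). Combined with the stability of one accepted step, this gives a short proof that all its accumulation points are critical. If the initial level set is bounded, the algorithm also terminates for every positive tolerance.

The reduction to steepest descent is specific to the parameter (4). A natural next question is whether the HS parameter of [11,14] can be safeguarded so that conjugate steps do occur and all accumulation points remain critical under the rule (5), without a Lipschitz assumption.
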